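# Energy cost for repeated target control of complex networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy cost of target control is usually computed for one transfer from the origin. When the targets must be steered again and again, each transfer starts wherever the previous one left the other nodes. Here we show that repeating the minimum-energy input can make the energy per round grow exponentially, even in a stable undirected network. For one driver, one target and a positive semidefinite adjacency matrix, this never happens if the target is the driver or is joined to it by a bridge. In every other position it happens for suitable positive weights. Once the control time exceeds the length of the *longest* path between the two nodes, these two numbers determine the worst growth factor over such weights up to a constant. For arbitrary drivers and targets, we locate the control time that separates safety from possible divergence among networks with a given spectrum. Finally, when twice the control time is asymptotically as good as infinite time, we find the exact limit of the worst energy overhead over all linear outputs.

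## 1. Introduction

Whether a network can be controlled in practice depends on the energy its inputs must supply [1, 2]. Often only some nodes matter, and controlling these targets alone needs fewer drivers [3] and less energy [4]. For a single target, the cost is closely tied to its distance from the driver [5]. Duan, Li, Meng and Wang [6] treated partially controllable undirected networks. They obtained the scaling of the cost with the control time from the extreme eigenvalues of the controllable part.

These works price one transfer. What does the optimal input cost when it is used repeatedly? The target sets analysed in [6] have as many nodes as the controllable space has dimensions, so they determine the whole state and repetition is harmless. With fewer targets, each round leaves a residue that later rounds must compensate. The closest earlier work is in control theory. Steering an output to a prescribed value at the end of a horizon goes back at least to Ydstie [7]. Åström, Hagander and Sternby [8] showed that, for piecewise constant inputs, fast sampling creates unstable zeros when the relative degree exceeds two. They also showed that slow sampling gives stable zeros for a stable plant with nonzero static gain. Explicit stabilizing horizons are known for predictive control without terminal constraints [9]. We know of no earlier result that decides, from the graph or the spectrum, whether the minimum-energy target input can be repeated.

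Here we give a criterion of each kind. We also compare the cost of repetition with that of planning all transfers together.

## 2. Results

We study the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0 .$$
Throughout, $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues in $(-1,1)$. Self-loops and weights of either sign are allowed. The columns of $B$ are the coordinate vectors of $m$ driver nodes. Unless stated otherwise, the rows of $C$ are those of the target nodes. Let $\mathcal S$ be the controllable space, $r=\dim\mathcal S$ and $A_{\rm c}=A|_{\mathcal S}$. For a control time $\tau$, the Gramian is
$$W=W_\tau=\sum_{t=0}^{\tau-1}A^tBB^{\rm T}A^t .$$
We consider only outputs for which $CWC^{\rm T}$ is invertible.

A *schedule* prescribes $y(k\tau)=y_k$ for $k=1,2,\dots$. *Repeated control* applies in round $k$ the minimum-energy input of [4, 6] from the current state:
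$$u(k\tau-1-t)=B^{\rm T}A^tC^{\rm T}\alpha_k\quad(0\le t<\tau),\qquad 
\alpha_k=(CWC^{\rm T})^{-1}\big(y_k-CA^\tau x(k\tau-\tau)\big). \tag{1}$$
The energy $\sum\|u(t)\|^2$ of this round is $E_k=\alpha_k^{\rm T}CWC^{\rm T}\alpha_k$. Define the *growth factor* and the *overhead* by
$$\Gamma=\sup_{\text{constant schedules}}\ \limsup_{k\to\infty}E_k^{1/k},\qquad 
\Omega=\sup_{J,\ (y_1,\dots,y_J)\ne0}\frac{E_1+\dots+E_J}{E_{\rm opt}} .$$
Here $E_{\rm opt}$ is the least energy of any input that meets the same schedule. Repeated control *diverges* if $\Gamma>1$. When $W$ has range $\mathcal S$, a constant schedule can be met at bounded cost per round by returning to the same state. Divergence is then avoidable, and it forces $\Omega=\infty$.

For example, take the path $1-2-3$ with self-loops $0.8$, link weights $0.1$, driver $1$, target $3$ and $\tau=3$. By Lemma 1 below, $\Gamma=|z_0|^{-2}$, where $z_0$ is the root of $1+3.568z+0.246016z^2$ nearest the origin. Returning node 3 to the same value therefore costs, in the long run, about $12.2$ times more in each round than in the previous one.

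We first ask which positions of driver and target permit this.

**Theorem 1.** *Let $G$ be a connected graph with one driver and one target. Let $L$ be the number of edges in a longest simple path between them, and let $\tau>L$. Consider the stable positive semidefinite matrices $A$ whose nonzero off-diagonal entries are the edges of $G$.*

*(a) If $L\le1$, that is, if the target is the driver or is joined to it by a bridge, then $E_k$ is bounded for every such $A$ and every constant schedule.*

*(b) If $L\ge2$, the supremum $\Gamma^*$ of $\Gamma$ over such $A$ with positive edge weights satisfies $\Gamma^*>1$ and*
$$\kappa R^2\le\Gamma^*\le16R^2,\qquad R=\binom{2\tau-1}{L}\Big/\binom{\tau-1}{L},$$
*where $\kappa>0$ is an absolute constant.*

Since $2^L<R\le4^L$, the worst growth factor is exponential in the length of the longest path, however short the shortest path is.

We next ask how long a round must last. Let $\Lambda$ be the set of distinct eigenvalues of $A_{\rm c}$, and put
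$$D=\max\Big\{\sum_{\lambda\in\Lambda}\frac{1+\lambda}{1-\lambda},\ \sum_{\lambda\in\Lambda}\frac{1-\lambda}{1+\lambda}\Big\},\qquad 
\ell_\lambda=\frac{1+|\lambda|}{1-|\lambda|},\qquad \ell=\max_{\lambda\in\Lambda}\ell_\lambda,\qquad w=(D\ell^2)^{1/3}.$$

**Theorem 2.** *(a) If $\tau\ge D+sw$ with $s\ge1$, then for any numbers of drivers and targets repeated control does not diverge, and $\Omega\le1+24e^{-s}$.*

*(b) There is an absolute constant $K$ with the following property. For every finite $\Lambda\subset(-1,1)$ and every integer $\tau$ with $3\le\tau\le D-Kw$, repeated control diverges on some undirected network with $|\Lambda|$ nodes, spectrum $\Lambda$, one driver node and one target node.*

The relative width of the transition is $w/D=(\ell/D)^{2/3}$, so the threshold is sharp when $D\gg\ell$. It depends on the sum of the relaxation times. With $r$ comparable modes, a round may have to last on the order of $r$ times the slowest relaxation time.

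Finally, we relate the overhead to the cost of one transfer. Let
$$\chi(\tau)=\max_{0\ne x\in\mathcal S}\frac{x^{\rm T}W_\tau^{-1}x}{x^{\rm T}W_\infty^{-1}x},$$
with inverses taken on $\mathcal S$, and with $\chi(\tau)=\infty$ if $W_\tau$ is singular there. This is the largest factor by which the deadline $\tau$ raises the cost of reaching a state.

**Theorem 3.** *Consider a sequence of networks and control times with $\chi(\tau)\to\chi_0<\infty$ and $\chi(2\tau)\to1$. Let $\Omega^*$ be the supremum of $\Omega$ over all real output matrices $C$.*

*(a) If $\chi_0<5$, then*
$$\Omega^*\to\Big(\frac{3+\chi_0}{5-\chi_0}\Big)^2 .$$

*(b) If $\chi_0>5$, then eventually repeated control diverges for some scalar output.*

*(c) For one driver, the hypothesis $\chi(2\tau)\to1$ is automatic if $D/\ell\to\infty$. If also $D/r\to\infty$, the limit in (a) and the divergence in (b) are achieved by single target nodes in one-driver networks with the same $\Lambda$.*

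Table 1 collects the three criteria. The proofs are in the appendices.

| Worst case over | No divergence | Divergence occurs |
|---|---|---|
| weights on a given graph | $L\le1$ | $L\ge2$ |
| networks with a given spectrum | $\tau\ge D+w$ | $3\le\tau\le D-Kw$ |
| outputs of a given network, asymptotically | $\chi_0<5$ | $\chi_0>5$ |

*Table 1. Divergence of repeated control, under the hypotheses of Theorems 1, 2 and 3 respectively.*

## Discussion

An input that is optimal for each transfer can be exponentially wasteful over many. The savings of target control therefore need not survive repetition. Rounds of length at least $D+w$ always keep the overhead bounded.

The divergent networks in Theorem 2(b) have tuned weights that may be negative, so a particular network and target set can be safe much earlier. Two questions remain open: the exact value of $\Gamma^*$, and the extension of Theorem 1 to several drivers and targets.

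## Appendix A. Optimal control energy over several rounds

The *response* of a vector $c\in\mathbb R^n$ is the sequence $h(t)=B^{\rm T}A^tc$, $t\ge0$. The responses form a finite-dimensional space $\mathcal H$ of square-summable sequences, invariant under the shift $(Nh)(t)=h(t+\tau)$. Put
$$q(f,g)=\sum_{t<\tau}f(t)^{\rm T}g(t)=\langle f,g\rangle-\langle Nf,Ng\rangle,\qquad \nu_\tau=\|N|_{\mathcal H}\|.$$
Since $q(h,h)=c^{\rm T}W_\tau c$ and $\|h\|^2=c^{\rm T}W_\infty c$, we have $\chi(\tau)=1/(1-\nu_\tau^2)$.

For one driver, $\mathcal H$ is the span $\mathcal H_\Lambda$ of the modes $\lambda^t$, $\lambda\in\Lambda$, where $0^0=1$. In general, each coordinate of a response lies in $\mathcal H_\Lambda$.

### A.1 One target

Let $C=c^{\rm T}$ have response $h$. Define
$$a_k=q(h,N^kh),\qquad a(z)=\sum_{k\ge0}a_kz^k,\qquad g=(I-N)^{-1}h .$$
The function $a$ is analytic near the closed unit disc, with $a(0)>0$ and $a(1)=q(g,h)$.

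**Lemma 1.** *(i) If $a$ has zeros in $|z|<1$ and $z_0$ is one of least modulus, then $\Gamma=|z_0|^{-2}$. Otherwise $\Gamma=1$. In particular, $q(g,h)<0$ implies divergence. If $a$ has no zero in $|z|\le1$, then $E_k$ is bounded for constant schedules.*

*(ii) If $h$ is a combination of $j$ modes and $|a_1|>(2j-1)a_0$, then $a$ has a zero in $|z|<1$.*

*(iii) If $q(g,h)\ne0$, then $\Omega\ge q(g,g)\,q(h,h)/q(g,h)^2$.*

*Proof.* For any input, write $u_i(t)=u(i\tau-1-t)$ for $0\le t<\tau$. Then $y(k\tau)=\sum_{i\le k}q(u_i,N^{k-i}h)$. By (1), repeated control has $u_i=\alpha_ih$, so
$$y_k=\sum_{i\le k}a_{k-i}\alpha_i,\qquad E_k=a_0\alpha_k^2 .$$
For $y_k\equiv1$ this gives $\sum\alpha_kz^k=z/((1-z)a(z))$, which proves (i).

In (ii) we can write $a(z)=a_0\prod_{i<j}(1-\mu_iz)\big/\prod_{i\le j}(1-\lambda_i^\tau z)$. Hence $a_1/a_0=\sum\lambda_i^\tau-\sum\mu_i$, and some $|\mu_i|$ exceeds $1$.

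For (iii), take the schedule produced by $u_i=g$ for all $i$. Then $E_{\rm opt}\le Jq(g,g)$ and $y_k\to q(g,g)$. For repeated control on this schedule,
$$\sum_{k\le J}y_k=\sum_{i\le J}\alpha_i(a_0+\dots+a_{J-i}).$$
The partial sums of the $a_k$ tend to $q(g,h)$. Cauchy–Schwarz therefore gives $\sum_{i\le J}\alpha_i^2\ge(1-o(1))\,J\,q(g,g)^2/q(g,h)^2$. ∎

**Lemma 2.** *Every nonzero $h\in\mathcal H_\Lambda$ with $h(0)=0$ is a multiple of the response of a target node in some undirected one-driver network with $|\Lambda|$ nodes and spectrum $\Lambda$.*

*Proof.* Write $h(t)=\sum c_i\lambda_i^t$. The vectors $(1,\dots,1)$ and $(c_i)$ are orthogonal. Normalize them and make them the first two columns of an orthogonal matrix $Q$. Take $A=Q^{\rm T}\operatorname{diag}(\lambda_i)Q$, with driver 1 and target 2. ∎

We will use the following test responses. Let $f\in\mathcal H$ be a unit vector in the span of the right singular vectors of $N$ with singular values at least $\sigma>0$. Then $f=N^*f'$ with $\|f'\|\le1/\sigma$, so $|\langle f,Nf\rangle|=|\langle f',N^2f\rangle|\le\nu_{2\tau}/\sigma$. Set
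$$g=f+\tfrac12Nf,\qquad h=(I-N)g=f-\tfrac12Nf-\tfrac12N^2f .$$
Expanding $q$ gives, up to errors $O(\nu_{2\tau}/\sigma)$ with absolute constants,
$$q(g,g)\approx q(h,h)\approx1-\tfrac34\|Nf\|^2,\qquad q(g,h)\approx1-\tfrac54\|Nf\|^2 . \tag{2}$$

### A.2 Any number of targets

**Lemma 3.** *Let $C$ be any real output matrix and $\chi=\chi(\tau)$. If $\chi<2$, then $\Omega\le1/(2-\chi)$. If $\beta=(\chi-1)/4+\nu_{2\tau}\sqrt\chi<1$, then $\Omega\le\big(\frac{1+\beta}{1-\beta}\big)^2$.*

*Proof.* On $\mathcal S$ put $Z=W^{-1/2}A^\tau W^{1/2}$. Then
$$\|Z^k\|^2=\max_{0\ne h\in\mathcal H}\frac{q(N^kh,N^kh)}{q(h,h)}\le\nu_{k\tau}^2\,\chi .$$
Thus $\|Z\|^2\le\chi-1$ and $\|Z^2\|\le\nu_{2\tau}\sqrt\chi$.

For any input, the vectors $\xi_k=W^{-1/2}x(k\tau)$ satisfy $\xi_k=Z\xi_{k-1}+v_k$, and round $k$ costs at least $\|v_k\|^2$. Use primes for repeated control on the same schedule. Then $v'_k=W^{1/2}C^{\rm T}\alpha_k$ and $E_k=\|v'_k\|^2$. Because the outputs agree, $d_k=\xi'_k-\xi_k$ is orthogonal to $v'_k$.

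Stack the $J$ rounds, and let $(Yd)_k=Zd_{k-1}$ with $d_0=0$. Then
$$v=v'-(I-Y)d,\qquad v'\perp d .$$
Suppose the angle between $d$ and $(I-Y)d$ is always at most $\varphi<\pi/2$; this is an operator angle in the sense of [10]. Then $|\langle v',(I-Y)d\rangle|\le\|v'\|\,\|(I-Y)d\|\sin\varphi$, so $\|v\|\ge\|v'\|\cos\varphi$. Hence $\Omega\le\cos^{-2}\varphi$.

If $\chi<2$, we may take $\sin\varphi=\sqrt{\chi-1}$, which gives the first bound.

If $\beta<1$, then $\|Y\|<2$ and we can write $d=e+\frac12Ye$. In that case $(I-Y)d=e-\frac12Ye-\frac12Y^2e$ and $\|d\|\le2\|e\|$. Using the parallelogram law for the second inequality, we get
$$\langle d,(I-Y)d\rangle\ge(1-\beta)\|e\|^2,\qquad \|d\|\,\|(I-Y)d\|\le(1+\beta)\|e\|^2 .$$
This gives the second bound. ∎

## Appendix B. Energy growth on a given graph

We prove Theorem 1. The Hermite–Genocchi formula [11], applied to $x^t$, says that
$$\text{the coefficient of }z^t\text{ in }z^d\prod_{i=0}^d(1-\lambda_iz)^{-1}\text{ is }\binom td\,\mathbb E X^{t-d}. \tag{3}$$
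Here $X$ is a convex combination of $\lambda_0,\dots,\lambda_d$ with weights uniform on the simplex, and the value is $0$ for $t<d$.

Cut a walk from the driver $v_0$ to the target at its last visit to $v_0$, then at its last visit to the next node $v_1$, and so on. This gives the classical path expansion (see [12])
$$\sum_th(t)z^t=\sum_{\gamma=(v_0,\dots,v_d)}\operatorname{wt}(\gamma)\,z^d\prod_{i=0}^d\big[(I-zA^{(i)})^{-1}\big]_{v_iv_i}.$$
The sum runs over simple paths from driver to target, $\operatorname{wt}(\gamma)$ is the product of the edge weights, and $A^{(i)}$ is $A$ with the nodes $v_0,\dots,v_{i-1}$ deleted. By the spectral theorem, each diagonal entry is an average of $(1-\lambda z)^{-1}$ over $\lambda\in[\lambda_{\min}(A),\lambda_{\max}(A)]\subset[0,1)$. By (3), there are random variables $X_\gamma$ in this interval with
$$h(t)=\sum_\gamma\operatorname{wt}(\gamma)\binom t{|\gamma|}\mathbb EX_\gamma^{\,t-|\gamma|}. \tag{4}$$

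### B.1 The case $L\le1$

By Lemma 1 it suffices to show that $a(z)\neq0$ for $|z|\le1$. The sum (4) has a single term, with variable $X$. Write $\zeta=zX^\tau$, so that $|\zeta|<1$.

If $L=0$, then $a(z)=\sum_{t<\tau}\mathbb E[X^t]\,\mathbb E[X^t/(1-\zeta)]$ has positive real part.

If $L=1$, we may rescale so that $h(t)=t\,\mathbb EX^{t-1}$. We may assume $\mathbb P(X>0)>0$, since otherwise $a$ is constant. Then
$$a(z)=\sum_{t=1}^{\tau-1}h(t)\,\mathbb E\Big[X^{t-1}\Big(\frac t{1-\zeta}+\frac{\tau\zeta}{(1-\zeta)^2}\Big)\Big]. \tag{5}$$
The imaginary parts of both fractions have the sign of $\operatorname{Im}\zeta$, so $a$ has no nonreal zero in the closed disc. It is also positive on $[0,1]$.

It remains to treat $z=-x$ with $0<x\le1$. Let $\phi(t)=\mathbb E[X^{t-1}(1+xX^\tau)^{-2}]$, and for $1\le t<\tau$ put
$$U_t=\frac{\phi(t)}{\phi(\tau)},\qquad V_t=\frac{x\,\phi(t+\tau)}{\phi(\tau)},\qquad T_t=\frac{x^2\phi(t+2\tau)}{\phi(\tau)} .$$
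Monotonicity of $\phi$ and Cauchy–Schwarz give $U_t>1\ge V_t\ge T_t\ge V_t^2/U_t$. Equation (5) becomes
$$a(-x)=\phi(\tau)^2\sum_{t=1}^{\tau-1}F_t,\qquad F_t=t\,(U_t+2V_t+T_t)\big(tU_t-(\tau-t)V_t\big).$$

Pair each $t\ge\tau/2$ with $t'=\tau-t$. Since $U_t+2V_t+T_t\ge(U_t+V_t)^2/U_t\ge(1+V_t)^2$,
$$F_t>t(1+V_t)^2(t-t'V_t)\ge\min\{t^2,\,4t(t-t')\}.$$
The last step holds because the middle expression is log-concave in $V_t\in[0,1]$, and so is smallest at an endpoint. In particular $F_t>0$.

If $F_{t'}<0$, then $v=t'U_{t'}$ lies in $(t',t)$, and
$$-F_{t'}\le(v+3t')(t-v)\le4v(t-v)\le\min\{t^2,\,4t(t-t')\}.$$
Every pair therefore has a positive sum, and $a(-x)>0$. This proves part (a). ∎

Semidefiniteness cannot be dropped. Take a four-node path with weights $\rho,\varepsilon,\rho$ and no self-loops, whose middle edge joins the driver to the target, and let $\tau=3$. As $\varepsilon\to0$, the function $a(z)/a_0$ tends to $(1+2\rho^6z^2)/(1-\rho^6z^2)^2$. This has zeros in the open disc when $\rho^6>1/2$.

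### B.2 The case $L\ge2$

*Upper bound.* Let $P(t)=\binom tL$. For $t\ge L$,
$$(t+1)P(t)^2-tP(t-1)^2=(2L+1-L^2/t)\,P(t)^2 .$$
Summing gives, for $M>L$,
$$\frac{M}{2L+1}\le\frac{\sum_{t<M}P(t)^2}{P(M-1)^2}\le\frac M{L+1}. \tag{6}$$

For positive weights, (4) shows that $h\ge0$ and that $h(t)/P(t)$ is nonincreasing for $t\ge L$. With $b=h(\tau-1)/P(\tau-1)$, it follows that $h\ge bP$ on $[0,\tau)$ and $h\le bP$ afterwards. If $b=0$, then $a$ is constant. Otherwise Cauchy–Schwarz and (6) give, for $k\ge1$,
$$\frac{a_k}{a_0}\le\Big(\frac{\sum_{t<(k+1)\tau}P(t)^2}{\sum_{t<\tau}P(t)^2}\Big)^{1/2}
\le\sqrt{2(k+1)}\,\prod_{i=1}^L\Big(1+\frac{k\tau}{\tau-i}\Big)\le2^kk^LR\le2^kR^{1+\log_2k}. \tag{7}$$
Here we used $R=\prod_{i\le L}\big(1+\frac\tau{\tau-i}\big)>2^L$. The last bound is at most $(2R)^k$. Hence $a$ has no zero in $|z|<1/(4R)$, and $\Gamma\le16R^2$.

*Lower bound.* Give every node the self-loop $\rho$, the edges of a longest path the weight $\varepsilon$, and all other edges the weight $\varepsilon'$. Let $\varepsilon'\downarrow0$, then $\varepsilon\downarrow0$, then $\rho\uparrow1$. At $\varepsilon'=0$, (4) reads $\varepsilon^{-L}h(t)=P(t)\,\mathbb EX^{t-L}$ with $|X-\rho|\le2\varepsilon$. So $\varepsilon^{-2L}a$ converges, locally uniformly in $|z|<1$, to
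$$\tilde a(z)=\sum_{k\ge0}\tilde a_kz^k,\qquad \tilde a_k=\sum_{t<\tau}P(t)P(t+k\tau).$$
By Hurwitz's theorem, $\Gamma^*\ge|z_0|^{-2}$ for every zero $z_0$ of $\tilde a$ in $|z|<1$.

The function $\tilde a$ is a polynomial of degree at most $L$ divided by $(1-z)^{L+1}$, and its coefficients obey (7). Also $\tilde a_1\ge R\tilde a_0$, because $P(t+\tau)/P(t)$ decreases for $t\ge L$.

If $L\ge3$, then $R>2L+1$, and the proof of Lemma 1(ii) gives a zero in $|z|<1$. If $L=2$, the rational function $\sum_kP(t+k\tau)z^k$ takes at $z=-1$ the value
$$-\tfrac14\big(t(\tau+1-t)-\tau/2\big),$$
which is negative for $2\le t<\tau$. So $\tilde a$ has a zero in $(-1,0)$. In both cases $\Gamma^*>1$.

Now let $R\ge64^2$ and $\delta=64/R$. By (7) and the inequality $2\log_2k\le k/2+3$,
$$\tilde a_k\delta^k/\tilde a_0\le2^k\,64^{\,2+2\log_2k-k}\le64^5\,4^{-k}\qquad(k\ge1).$$
Thus $|\tilde a|\le64^5\tilde a_0$ on $|z|<\delta$. If $\tilde a$ had no zero there, the Borel–Carathéodory inequality for $\log(\tilde a/\tilde a_0)$ would give
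$$64\le\delta\tilde a_1/\tilde a_0\le2\ln 64^5<42,$$
which is false. Hence $\Gamma^*\ge(R/64)^2$. For $R<64^2$ we use $\Gamma^*>1$. Part (b) follows with $\kappa=64^{-4}$. ∎

## Appendix C. Energy scaling with the control time

### C.1 Tails of responses

Let
$$\Theta(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{1-\lambda z}=\sum_{k\ge0}\theta_kz^k .$$
We use two standard facts [13]. Convolution with $\theta$ is unitary on $\ell^2(\mathbb Z)$, and $\mathcal H_\Lambda$ is the orthogonal complement of $\theta*\ell^2(\mathbb N)$ in $\ell^2(\mathbb N)$. Consequently, if $u$ is supported on $t<0$, then
$$h=(\theta*u)|_{t\ge0}\in\mathcal H_\Lambda,\qquad \|h\|\le\|u\|, \tag{8}$$
and every $h\in\mathcal H_\Lambda$ arises in this way with $\|u\|=\|h\|$.

The derivative of the phase of $\Theta(e^{i\omega})$ is $\psi=\sum_\lambda\psi_\lambda$, where
$$\psi_\lambda(\omega)=\frac{1-\lambda^2}{1+\lambda^2-2\lambda\cos\omega}\le\ell .$$
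It is convex in $\cos\omega$, so its maximum is $D$.

The next lemma is an analytic tool. For a power of one Blaschke factor, the corresponding transition of the coefficients $\theta_k$ is described in detail in [14].

**Lemma 4.** *Consider $N$ on $\mathcal H_\Lambda$.*

*(i) If $\tau\ge D+sw$, then $\nu_\tau^2\le e^{1/4-s}$.*

*(ii) If $\tau<D$, the second singular value of $N$ satisfies $\sigma_2^2\ge1-K_1w^2/(D-\tau)^2$, with $K_1$ absolute.*

*Proof.* (i) Let $x=1/(2w)\le1/(2\ell)$ and $z=e^{x+i\omega}$. Then
$$\tanh\ln\Big|\frac{z-\lambda}{1-\lambda z}\Big|=\frac{(1-\lambda^2)\sinh x}{(1+\lambda^2)\cosh x-2\lambda\cos\omega}\le\psi_\lambda\sinh x .$$
We have $\sinh x\le x(1+x^2/5)$, and $\operatorname{artanh}y\le y(1+y^2/2)$ for $0\le y\le0.53$. So the logarithm is at most $\psi_\lambda x(1+\ell^2x^2)$, and $\ln|\Theta(z)|\le Dx+1/8$. For $u$ and $h$ as in (8), Parseval's identity gives
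$$e^{x\tau}\|Nh\|\le\|e^{xt}(\theta*u)\|\le e^{Dx+1/8}\|u\|,$$
which proves (i).

(ii) Replacing $\Lambda$ by $-\Lambda$ if necessary, assume $\psi(0)=D$. Since
$$\psi_\lambda(\omega)=\frac{\psi_\lambda(0)}{1+\lambda(1-\lambda)^{-2}|1-e^{i\omega}|^2},$$
we have $0\le D-\psi(\omega)\le w^3|1-e^{i\omega}|^2$.

Let $M=\lceil2w\rceil$. Let $u(t)$ equal $c_1\sin^2(\pi t/M)$ on $[-M,0]$, equal $c_2\sin^2(\pi t/M)$ on $[-2M,-M]$, and vanish elsewhere. Its second difference satisfies $\|\Delta^2u\|=O(M^{-2})\|u\|$. Differentiating the Fourier series of $\theta*u$ gives
$$\|(t-D)(\theta*u)\|\le w^3\|\Delta^2u\|+\|tu\|=O(w)\|u\| .$$
The part of $\theta*u$ on $t<\tau$ therefore has squared norm at most $K_1w^2(D-\tau)^{-2}\|u\|^2$. This holds on a two-dimensional space of inputs $u$, so (ii) follows from (8). ∎

### C.2 Proof of Theorem 2

For (a), apply Lemma 4(i) to each coordinate of a response. This gives $\nu_\tau^2\le e^{1/4-s}<1/2$, so $W$ has range $\mathcal S$. By Lemma 3,
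$$\Omega\le1+\frac{\nu_\tau^2}{1-2\nu_\tau^2}\le1+24e^{-s},$$
which also rules out divergence.

For (b), write $r=|\Lambda|$. By Lemma 2 it suffices to find $h\in\mathcal H_\Lambda$ with $h(0)=0$, $a_0>0$ and a zero of $a$ in $|z|<1$. Any subset of the modes may be used.

*Case 1: $3\le\tau<r$.* Take $\tau+1$ modes. Some combination $f$ of them equals $1$ at $t=2$ and $0$ at the other $t<\tau$. Their sequence (3) vanishes for $t<\tau$ and is positive at $t=\tau+2$. Adding a large multiple of it to $f$ keeps $a_0=1$ and makes $a_1$ arbitrarily large. Lemma 1(ii) applies.

*Case 2: $\frac23D\le\tau\le D-K_0w$, with $K_0$ a large absolute constant.* Here $2\tau\ge D+K_0w$. By Lemma 4, $\nu_{2\tau}\to0$ and $\sigma_2\to1$ as $K_0\to\infty$, uniformly in $\Lambda$. Choose a unit vector $f$ in the span of the first two right singular vectors so that the test response in (2) has $h(0)=0$. This is one linear condition. For large $K_0$, (2) gives $q(h,h)>0>q(g,h)$, and Lemma 1(i) applies.

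*Case 3: $r\le\tau<\frac23D$.* Fix $0<\eta\le1/4$ with $K_0(3\eta^2/2)^{1/3}\le1/4$. Fix an integer $j\ge2$ with $2^{j-1}e^{-4/\eta}>2j-1$. Then fix $K\ge K_0$ with $K^{3/2}\ge\max\{12j,2/\eta\}$. The hypothesis gives $D\ge Kw$, so
$$\tau\ge r\ge D/\ell\ge K^{3/2}.$$
Call a mode *fast* if $\ell_\lambda\le\eta\tau$, and *slow* otherwise. Adding a mode to a set increases its value of $D$ by at most $\ell_\lambda$.

Suppose the value of $D$ for the fast modes is at least $5\tau/4$. Adding them one at a time, we reach a subset with $5\tau/4\le D'\le3\tau/2$. Its window satisfies $K_0w'\le\tau/4$, so Case 2 applies to this subset.

Otherwise their value is below $5D/6$, so there are more than $D/(6\ell)\ge2j$ slow modes. Choose $j$ of them with the same sign. Since $\eta\tau\ge2$, each satisfies
$$|\lambda|^\tau\ge\Big(\frac{\eta\tau-1}{\eta\tau+1}\Big)^\tau\ge e^{-4/\eta}.$$
Let $h$ be their sequence (3). Then $h(0)=0$ and $a_0>0$. For $j-1\le t<\tau$, the products $h(t)h(t+\tau)$ all have the same sign, and $|h(t+\tau)|\ge2^{j-1}e^{-4/\eta}|h(t)|$. Thus $|a_1|>(2j-1)a_0$, and Lemma 1(ii) applies. ∎

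### C.3 Proof of Theorem 3

In Lemma 3, $\beta\to(\chi_0-1)/4$. This gives the upper bound in (a). It also settles $\chi_0=1$, since $\Omega\ge1$ always.

For $\chi_0>1$, apply (2) to a top right singular vector $f$. Then $\|Nf\|^2\to1-1/\chi_0$, so
$$q(g,g),\ q(h,h)\to\frac{3+\chi_0}{4\chi_0},\qquad q(g,h)\to\frac{5-\chi_0}{4\chi_0}. \tag{9}$$
Parts (iii) and (i) of Lemma 1 now give (a) and (b).

For (c), the boundedness of $\chi(\tau)$ and Lemma 4(ii) force $\tau\ge D-O(w)$. Since $w=o(D)$, Lemma 4(i) gives $\nu_{2\tau}\to0$.

By Lemma 2, it remains to arrange $h(0)=0$ in (9) when $\chi_0>1$ and $D/r\to\infty$. The projection of the unit impulse $\delta_0$ onto $\mathcal H_\Lambda$ is $e=\delta_0-\theta_0\theta$, and $\|e\|^2=1-\prod_\lambda\lambda^2$. Since $\sum\ell_\lambda\le2D$, we have $\sum(1-\lambda^2)\ge\sum1/\ell_\lambda\ge r^2/(2D)$. Hence $\|e\|^{-2}\le1+2D/r^2$.

The sum $\sum k\theta_k^2$ equals the mean of $\psi$, which is $r$. So $\sum_{k\ge\tau}\theta_k^2\le r/\tau$. By (8), $|f(\tau)|$ and $|f(2\tau)|$ are at most $\sqrt{r/\tau}$, and
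$$|f(0)|=|\langle f,e\rangle|=\nu_\tau^{-2}|\langle Nf,Ne\rangle|=O\big(\sqrt{r/\tau}\big).$$
Subtracting $h(0)e/\|e\|^2$ from $h$ makes it vanish at $0$. The squared norm of this correction is $O(r/D+1/r)$, which tends to $0$ because $r\ge D/\ell$. The operators $(I-N)^{-1}=(I+N)(I-N^2)^{-1}$ stay bounded, so (9) is unchanged. ∎
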